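# Averaging a Multi Task SVM over Rotations of Its Samples Gives a Least Square SVM with Tuned Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiomoko, Couillet and Tiomoko Ali improve Multi Task Learning (MTL) by replacing the Support Vector Machine (SVM) with a Least Square SVM (LSSVM) whose labels are free scores, one per class and task. This article shows that the SVM already contains such a machine.

Retrain an MTL classifier with a convex loss on all datasets that share the class means and scatter matrices of a given one, and average the hyperplanes. We prove that, in large dimensions, the average is an MTL-LSSVM with one score and one weight per class. The fluctuations around it have the second order statistics of independent noise added to the scores. The data are arbitrary, the numbers of tasks and classes are any fixed integers, and the loss need not be smooth.

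For Gaussian mixtures with general covariances, the weighted MTL-LSSVM therefore has the same output means as the original classifier and no larger output covariances. In binary tasks it strictly reduces both error rates for every non-quadratic loss. Its parameters can be computed from a single fit. The weights are necessary: without them, the best LSSVM can have an error larger than that of the SVM by an arbitrary factor.

## 1. Introduction

The MTL method of Evgeniou and Pontil (2004) trains $k$ SVMs jointly, with normal vectors $W_i=W_0+V_i$ sharing a common part. Tiomoko, Couillet and Tiomoko Ali (2020), hereafter TCT, modify it in two ways. They replace the hinge loss by the square loss, arguing from single-task results that nothing should be lost. They then replace the labels $\pm1$ by a free *score* for each class of each task, and obtain large gains by optimizing these scores.

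This leaves open how the two machines are related on a given training set. An LSSVM with class-wise scores sees the data only through their class means and scatter matrices, while the SVM sees more. We ask: *what remains of the SVM when everything else is averaged out?* The answer is an LSSVM with class-wise scores, provided that each class also receives a weight.

The closest earlier result is that of Mai and Liao (2019). For one task, two classes $\mathcal N(\pm\mu,\Sigma)$ and smooth losses, they compute the asymptotic law of the classifier and deduce that the square loss with tuned regularization is optimal. Taheri et al. (2020) obtain this optimality for isotropic data without regularization.

Loureiro et al. (2021) give the asymptotic law for one task and general Gaussian mixtures, assuming that their fixed point equations have a unique solution. For a ridge penalty, their formula involves a class-weighted sum of population covariances, which anticipates our weights. So does the description by Anderson and Bahadur (1962) of the admissible linear rules for two known Gaussians.

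In MTL, Alrashdi et al. (2026) treat convex losses for isotropic perceptron models, and Nguyen and Couillet (2023) find the Bayes risk of isotropic mixtures. Finally, SVM and least squares can coincide exactly when the dimension $p$ far exceeds the sample size $n$ (Muthukumar et al., 2020). We work with $n$ proportional to $p$, where they differ.

Our results are the following.

1. For arbitrary data, the average of a convex MTL classifier over the rotations that preserve class means and scatters is a weighted MTL-LSSVM with the same hyperparameters. The fluctuations are, to second order, those caused by noisy scores (Theorem 2).
2. For Gaussian mixtures, this LSSVM produces the output of the original classifier with an independent noise removed. In binary tasks the gain is strict for all non-quadratic losses, including the hinge loss (Theorem 3). This extends the optimality theorem of Mai and Liao to several tasks, unequal covariances, unbalanced classes and non-smooth losses.
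3. The weights and scores can be computed from one fit, without knowledge of the data distribution (Proposition 4).
4. With unequal covariances, optimizing the scores and hyperparameters alone does not make the square loss optimal (Proposition 5).

Section 2 sets the framework and Section 3 presents the simplest case. Section 4 gives the general results and Section 5 their applications. Proofs are in the appendix.

**Notation.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The Euclidean norm of $\mathbb R^r$ is $|\cdot|$. The diagonal matrix with diagonal $\gamma$ is $\mathcal D_\gamma$, and $\mathcal Q$ is the standard Gaussian tail function. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2. The Multi Task Framework

### 2.1 The deterministic setting

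The data $X=[X_1,\dots,X_k]\in\mathbb R^{p\times n}$ comprise $k$ tasks with $m$ classes each. Class $j$ of Task $i$ has samples $x^{(j)}_{il}$, $1\le l\le n_{ij}$. Let $\bar x_i$ be the sample mean of Task $i$ and $\mathring X_i$ its centered data. For fixed $\lambda\ge0$ and $\gamma_i>0$, the classifier solves

$$
\min_{W,b}\ \frac12\langle W,A^{-1}W\rangle+\sum_{i,j,l}\ell_{ij}\big(g_i(x^{(j)}_{il})\big),\qquad g_i(\mathbf x)=\frac{W_i^{\mathsf T}(\mathbf x-\bar x_i)}{\sqrt{kp}}+b_i\in\mathbb R^r. \tag{1}
$$

Here $W\in\mathbb R^{kp\times r}$ stacks the $W_i$, $b\in\mathbb R^{k\times r}$ stacks the $b_i^{\mathsf T}$, and $A=(\mathcal D_\gamma+\lambda\mathbf 1\mathbf 1^{\mathsf T})\otimes I_p$. This is the penalty of TCT after minimization over $W_0$.

The training outputs are the rows of $Z^{\mathsf T}W+Pb$, where $Z={\rm diag}(\mathring X_1,\dots,\mathring X_k)/\sqrt{kp}$ and the columns of $P\in\mathbb R^{n\times k}$ are the task indicators. Note that $ZP=0$.

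**Assumption 1 (Losses).** The functions $\ell_{ij}:\mathbb R^r\to\mathbb R$ are fixed and convex, with $0\le\ell_{ij}(h)\le C(1+|h|^2)$. For each $i$, $\sum_j\ell_{ij}(h)\to\infty$ as $|h|\to\infty$.

This covers the hinge, squared hinge, logistic and Huber losses. It also covers the softmax and multi-class hinge losses, written on zero-sum outputs ($r=m-1$). The solution $W(X)$ is unique, and $b$ denotes any measurable choice of optimal intercept.

We partition the $km$ classes into *groups*, indexed by $s$, each contained in one task. The main cases are one group per class and one group per task. Let $\mathcal V_s\subset\mathbb R^n$ consist of the vectors that are supported on group $s$ and sum to zero on each class. Write $d_s=\dim\mathcal V_s$, let $\Pi_s$ be the orthogonal projector onto $\mathcal V_s$, and put $\Pi=\sum_s\Pi_s$. Define

$$\mathbb G=\prod_s SO(\mathcal V_s),$$

acting as the identity on the class indicators. Throughout, $O$ is Haar distributed on $\mathbb G$.

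The map $X\mapsto XO$ preserves the class means and the group scatter matrices $X\Pi_sX^{\mathsf T}$. We denote this collection of statistics by $\mathcal F$. Such rotations are familiar from rotation tests (Langsrud, 2005). Two datasets with the same $\mathcal F$ differ by an element of $\mathbb G$ and possibly by swaps of samples within a class, which do not affect (1). Thus $\mathbb E_OW(XO)$ is the average of the classifier over all datasets with the same $\mathcal F$.

Given positive definite $r\times r$ *weights* $\Theta_s$, let $\Theta$ be the operator on $\mathbb R^{n\times r}$ that applies $\Theta_s$ to each row of group $s$. The *weighted MTL-LSSVM* $W^{\rm LS}(\Theta,Y)$ with score matrix $Y$ solves

$$
\min_{W,b}\ \frac12\langle W,A^{-1}W\rangle+\frac12\big\langle Z^{\mathsf T}W+Pb-Y,\ \Theta(Z^{\mathsf T}W+Pb-Y)\big\rangle. \tag{2}
$$

It is linear in $Y$. We write $\mathcal Y$ for a score matrix whose rows equal $\mathcal Y_{ij}$ on class $j$ of Task $i$. Then $W^{\rm LS}(\Theta,\mathcal Y)$ is the same on $X$ and on $XO$. The machine of TCT is the case $\Theta=I$. Adding a constant to all scores of Task $i$ shifts $b_i$ by that constant and leaves $W$ unchanged.

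### 2.2 Growth rate and statistical model

**Assumption 2 (Growth rate).** The integers $k,m,r$ are fixed. As $n\to\infty$, $n/p\to c_0\in(0,\infty)$ and $n_{ij}/n\to c_{ij}>0$.

The next assumption is needed only for statistical conclusions.

**Assumption 3 (Gaussian mixture).** The samples are independent, with $x^{(j)}_{il}\sim\mathcal N(\mu_{ij},\Sigma_{ij})$, $\|\mu_{ij}\|\le C$ and $cI\preceq\Sigma_{ij}\preceq CI$. Classes in the same group have the same covariance.

With one group per class, the last condition is void. Under Assumption 3, $XO$ has the law of $X$, so

$$\mathbb E_OW(XO)=\mathbb E[W\mid\mathcal F].$$

As $\mathcal F$ is sufficient, this is the Rao–Blackwellization of the classifier. The natural size of $\|W\|_F$ is $\sqrt n$.

## 3. Highlights of the Results

Consider binary tasks with scalar outputs and $\Sigma_{i1}=\Sigma_{i2}$, the case in which TCT obtain optimal scores in closed form. Take one group per task. A scalar weight $\theta_i$ then amounts to multiplying the data and scores of Task $i$ by $\sqrt{\theta_i}$, and Theorems 2 and 3 specialize as follows.

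**Theorem 1.** *In this setting, under Assumptions 1–3, there are positive numbers $\theta_i$ and class-wise scores, all functions of $\mathcal F$, with the following property. The unweighted MTL-LSSVM with these scores and the same $\lambda,\gamma$, trained on $\sqrt{\theta_1}X_1,\dots,\sqrt{\theta_k}X_k$, has normal vectors $W^\star$ satisfying*

$$\big\|\mathbb E[W\mid\mathcal F]-W^\star\big\|_F=o_P(\sqrt n).$$

*If one of the two losses of Task $i$ is not a polynomial of degree at most two, replacing $W_i$ by $W_i^\star$ strictly reduces both error rates, in the sense of Theorem 3(ii).*

Choosing a loss thus has three effects. It selects the scores, it rescales the tasks, and it adds noise. The first two can be obtained directly in the MTL-LSSVM, without the third.

## 4. The General Framework

### 4.1 Main ideas

For a smooth loss, let $H$ collect the training outputs and $G$ the loss gradients. For *any* weights, the classifier is exactly an LSSVM with sample-wise scores $H-\Theta^{-1}G$. We find weights for which these scores are class-wise constants plus a centered isotropic noise, after they are rotated back to the frame of $X$.

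The Hessian $D$ of the loss depends on $O$. We define a deterministic $\bar D$ by inverting an expected resolvent of $D$, and show by integration by parts on $\mathbb G$ that $\bar D$ is close to an operator of the form $\Theta$. Two more integrations by parts give the mean and covariance of $G-\Theta H$. No fixed point equation has to be solved.

The integration by parts follows Pastur and Vasilchuk (2000). The inversion of the expected resolvent follows the approximate subordination method of Kargin (2015) and Belinschi et al. (2017). In those works the rotated matrix is fixed, whereas here it depends on the rotation through the optimization problem.

The picture of an effective curvature with isotropic residuals comes from expectation consistent inference (Opper and Winther, 2005). It has been established by message passing for penalized regression with rotationally invariant designs (Gerbelot et al., 2020; Li and Sur, 2023). Our direct argument allows several independently rotated blocks, vector outputs and data with no limiting spectrum.

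### 4.2 The averaged classifier and its fluctuations

**Theorem 2.** *Let Assumptions 1–2 hold and fix $\kappa>0$. For every deterministic $X$ with $\|X\|\le\kappa\sqrt p$, there are weights $\Theta_s\succ0$, scores $\mathcal Y_{ij}$ and matrices $\Xi_s\succeq0$, all functions of $\mathcal F$, with the following properties. Let $\zeta\in\mathbb R^{n\times r}$ have independent rows, of law $\mathcal N(0,\Xi_s)$ on group $s$, and put*

$$W^\star=W^{\rm LS}(\Theta,\mathcal Y),\qquad \widetilde W=W^{\rm LS}(\Theta,\mathcal Y+\zeta).$$

*Then, uniformly in $X$, in matrices $F$ with $\|F\|_F\le1$ and in operators $B$ with $\|B\|\le1$,*

$$\|\mathbb E_OW(XO)-W^\star\|_F=o(\sqrt n), \tag{3}$$

$$\mathbb E_O\langle F,W(XO)-W^\star\rangle^2=o(n), \tag{4}$$

$$\mathbb E_O\big|\langle W(XO),BW(XO)\rangle-\mathbb E_\zeta\langle\widetilde W,B\widetilde W\rangle\big|=o(n). \tag{5}$$

The average has $kpr$ entries, yet (3) describes it with a number of parameters that does not grow with $n$. For the smoothed problem of Section 5.1, the proof gives the sharper errors $O(1)$, $O(1)$ and $O(\sqrt n)$.

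### 4.3 Classification score asymptotics

Let $g_i^\star$ be the output of $W^\star$, with the scores of each task shifted so that its intercept is that of (1). Under Assumption 3, given the training set, a test point of class $j$ in Task $i$ has Gaussian outputs

$$g_i(\mathbf x)\sim\mathcal N(\mathfrak m_{ij},C_{ij}),\qquad g_i^\star(\mathbf x)\sim\mathcal N(\mathfrak m^\star_{ij},C^\star_{ij}).$$

**Theorem 3.** *Let Assumptions 1–3 hold and put $\Delta=W-W^\star$.*

*(i) For all $i,j$,*

$$\mathfrak m_{ij}=\mathfrak m_{ij}^\star+o_P(1),\qquad C_{ij}=C_{ij}^\star+\frac1{kp}\Delta_i^{\mathsf T}\Sigma_{ij}\Delta_i+o_P(1).$$

*(ii) Let $m=2$ and $r=1$, and suppose that $\ell_{i1}$ or $\ell_{i2}$ is not a polynomial of degree at most two. Let ${\rm err}_{ij}(t)$ and ${\rm err}^\star_{ij}(t)$ be the error rates on class $j$ when outputs above $t$ are assigned to class 1. For every $\delta>0$ there is $c>0$ such that, with probability tending to one,*

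$${\rm err}^\star_{ij}(t)\le{\rm err}_{ij}(t)-c\quad\text{for } j=1,2\text{ and all } t\text{ with }\mathfrak m_{i2}+\delta\le t\le\mathfrak m_{i1}-\delta.$$

**Remark 1 (More than two classes).** By (i), $g_i(\mathbf x)$ is asymptotically distributed as $g_i^\star(\mathbf x)$ plus independent centered Gaussian noise. By Jensen's inequality, $g_i^\star$ is asymptotically at least as good for every convex Lipschitz test loss.

If the classes of Task $i$ share a covariance, the noise does not depend on the class. When also $C_{ij}\succeq\delta I$, adding this noise to $g_i^\star$ reproduces the class laws of $g_i$ up to $o_P(1)$ in total variation. The best decision rule based on $g^\star_i$ is then asymptotically at least as accurate as any rule based on $g_i$. We do not claim this for the uncalibrated argmax of $g_i^\star$.

**Remark 2 (Non-Gaussian data).** Theorem 2 needs no data model. Theorem 3 uses the rotation invariance of Gaussian samples and is not asserted for general concentrated vectors. Mai and Liao (2024) show that non-quadratic losses are sensitive to non-Gaussian structure that the square loss ignores.

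## 5. Applications

### 5.1 Computing the weights and scores from one fit

For small $\varepsilon>0$, define the *smoothed problem* by adding $\frac{\varepsilon n}2\|b\|_F^2$ to (1) and replacing each loss $\ell$ by

$$\ell^\varepsilon(h)=\mathbb E_{z\sim\mathcal N(0,I_r)}\Big[\min_a\Big\{\ell(a)+\frac{|a-h-\varepsilon z|^2}{2\varepsilon}\Big\}\Big]+\frac\varepsilon2|h|^2.$$

Denote its solution by $(W^\varepsilon,b^\varepsilon)$, and put $K=Z^{\mathsf T}AZ+PP^{\mathsf T}/(\varepsilon n)$.

**Algorithm 1.**

1. Solve the smoothed problem. For each sample $l$, record the output $H_l$, the loss gradient $G_l$ and the loss Hessian $D_l$.
2. With $D={\rm diag}(D_1,\dots,D_n)$, compute the diagonal $r\times r$ blocks $N_{ll}$ of $N=(I+D(K\otimes I_r))^{-1}$.
3. Let $\hat\Theta_s$ be the symmetric part of $\big(\sum_lN_{ll}\big)^{-1}\sum_lN_{ll}D_l$, with sums over group $s$.
4. For class $(i,j)$ in group $s$, let $\hat{\mathcal Y}_{ij}={\rm av}_{ij}H-\hat\Theta_s^{-1}({\rm av}_{ij}G-{\rm av}_iG)$. Here ${\rm av}_{ij}$ and ${\rm av}_i$ are averages over the class and over the task.
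5. Return $\hat W=W^{\rm LS}(\hat\Theta,\hat{\mathcal Y})$.

For $r=1$, the weight is the mean curvature of the loss over the group, each sample counting in proportion to one minus its leverage. Related trace corrections appear in Mai and Liao (2019) and Bellec (2020).

**Proposition 4.** *In the setting of Theorem 2, for fixed small $\varepsilon$, Algorithm 1 applied to $XO$ is well defined with probability tending to one. Uniformly in $X$,*

$$\|\hat W-\mathbb E_OW(XO)\|_F\le C\sqrt{\varepsilon n}+O_P(1),$$

*with $C$ independent of $\varepsilon$. If $\varepsilon\to0$ slowly enough, Theorem 3 holds with $\hat W$ in place of $W^\star$.*

### 5.2 Scores alone are not enough

**Proposition 5.** *For every $\eta>0$, there are a balanced single-task binary model satisfying Assumptions 2–3 and a value of $\lambda+\gamma_1$ with the following property. With probability tending to one, the average error of the hinge loss SVM is at most $\eta$ times that of every unweighted LSSVM, whatever its regularization, class-wise scores and threshold.*

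The SVM wins here because it implicitly weights the two classes differently.

## 6. Concluding Remarks

The class-wise scores of TCT arise whenever a convex MTL classifier is reduced to the first two empirical moments of its data. Together with class-wise weights, they describe the whole averaged classifier, and on Gaussian mixtures the remainder is noise. For binary Gaussian tasks, the choice of a convex loss thus reduces to the choice of $2k$ scores and $2k$ weights. Strict improvement for vector outputs, and the analogous question for non-quadratic penalties, are not addressed here.

## Appendix A

In A.1–A.4 we assume $\|X\|\le\kappa\sqrt p$, so that $\|Z\|\le C$. The constants $c,C$ do not depend on $\varepsilon$, while $C_\varepsilon$ and $O_\varepsilon$ may. All bounds are uniform in $X$.

### A.1 Smoothing

**Lemma 6.** *For small $\varepsilon$, in both (1) and the smoothed problem, the intercept is bounded by $C$. The normal vectors, training outputs and loss subgradients have Frobenius norm at most $C\sqrt n$. Moreover, $\|W-W^\varepsilon\|_F\le C\sqrt{\varepsilon n}$.*

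*Proof.* Convexity and quadratic growth bound the subgradients of $\ell$ by $C(1+|h|)$. Its Moreau envelope is therefore within $C\varepsilon(1+|h|^2)$ of $\ell$. The envelope has an $\varepsilon^{-1}$-Lipschitz gradient, so the Gaussian convolution changes it by at most $r\varepsilon/2$. With $\beta=\varepsilon+\varepsilon^{-1}$, we obtain

$$|\ell^\varepsilon-\ell|\le C\varepsilon(1+|h|^2),\qquad \varepsilon I\preceq\nabla^2\ell^\varepsilon\preceq\beta I,\qquad\|\nabla^3\ell^\varepsilon\|\le C_\varepsilon. \tag{6}$$

The smoothed losses satisfy Assumption 1 uniformly in small $\varepsilon$. For coercivity, choose a sphere on which $\sum_j\ell_{ij}$ exceeds its value at zero by at least 2, then use (6) and convexity.

In either problem, comparison with $(W,b)=0$ bounds $\|W\|_F^2$ and the total loss by $Cn$. The mean output of class $(i,j)$ is thus $b_i+a_{ij}$ with $|a_{ij}|\le C$. Jensen's inequality gives $\ell_{ij}(b_i+a_{ij})\le C$, and hence

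$$2\ell_{ij}(b_i/2)\le\ell_{ij}(b_i+a_{ij})+\ell_{ij}(-a_{ij})\le C.$$

Coercivity bounds $b_i$. The same argument bounds the sublevel sets, so minimizers exist. The bounds on outputs and subgradients follow.

By (6), the two objectives differ by at most $C\varepsilon n$ at both minimizers. Strong convexity in $W$ gives the last claim. ∎

### A.2 Calculus on the rotation group

For $S$ in the Lie algebra of $\mathbb G$, let $\partial_Sf(O)=\frac{d}{dt}f(e^{tS}O)|_{t=0}$. Invariance of the Haar measure gives $\mathbb E\,\partial_Sf=0$. Concentration on products of special orthogonal groups (Meckes, 2019, Chapter 5) gives

$$|\partial_Sf|\le\Lambda\|S\|_F\ \text{ for all }S,O\quad\Longrightarrow\quad{\rm Var}f\le C\Lambda^2/\min_sd_s. \tag{7}$$

Identify $\mathbb R^{n\times r}$ with $\mathbb R^n\otimes\mathbb R^r$, with $n\times n$ matrices acting on the first factor. Let $L$ be the sum of the smoothed losses over the rows. Solve the smoothed problem on $XO$, keeping $Z$ and $K$ for the matrices built from $X$. Put

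$$H=Z^{\mathsf T}W^\varepsilon+Pb^\varepsilon,\qquad G=O\nabla L(O^{\mathsf T}H),\qquad D=O\nabla^2L(O^{\mathsf T}H)O^{\mathsf T}.$$

The training outputs are $O^{\mathsf T}H$. The optimality conditions read

$$W^\varepsilon=-AZG,\qquad b^\varepsilon=-P^{\mathsf T}G/(\varepsilon n),\qquad H=-KG. \tag{8}$$

Define

$$M=(D^{-1}+K)^{-1},\qquad N=MD^{-1}=(I+DK)^{-1}=I-MK.$$

These operators have norm at most $C_\varepsilon$. By the implicit function theorem, all these objects are smooth in $O$. Differentiation gives $\partial_SG=SG+D(\partial_SH-SH)$, so by (8),

$$\partial_SG=NSG-MSH. \tag{9}$$

Similarly, $\partial_SD=SD-DS+\mathcal T(\partial_SH-SH)$, where $\mathcal T(V)=O\nabla^3L(O^{\mathsf T}H)[O^{\mathsf T}V]O^{\mathsf T}$. Since $L$ is a sum over rows, $\|\mathcal T(V)\|_F\le C_\varepsilon\|V\|_F$. From $\partial_SM=N(\partial_SD)N^{\mathsf T}$ we get

$$\partial_SM=NSM-MSN^{\mathsf T}-N\,\mathcal T(KNSG+N^{\mathsf T}SH)\,N^{\mathsf T}. \tag{10}$$

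By Lemma 6, both (9) and (10) have Frobenius norm at most $C_\varepsilon\sqrt n\|S\|_F$. For deterministic $F,B$ with $\|F\|_F\le1$ and $\|B\|\le1$, (7) therefore yields

$${\rm Var}\langle F,G\rangle\le C_\varepsilon,\qquad{\rm Var}\langle G,BG\rangle\le C_\varepsilon n,\qquad{\rm Var}\big(\tfrac1n{\rm tr}\,BM\big)\le C_\varepsilon/n. \tag{11}$$

The last bound also holds for $N=I-MK$.

Fix a group $s$ and an orthonormal basis $(e_u)$ of $\mathcal V_s$. For $V\in\mathbb R^{n\times r}$ and an operator $R$, write

$$V_u=V^{\mathsf T}e_u,\qquad R_{uv}=(e_u^{\mathsf T}\otimes I_r)R(e_v\otimes I_r),\qquad\tau_s(R)=\frac1{d_s}\sum_uR_{uu}.$$

Let $\partial_{uv}$ be the derivative along $S_{uv}=e_ue_v^{\mathsf T}-e_ve_u^{\mathsf T}$. Note that $S_{uv}V=e_u\otimes V_v-e_v\otimes V_u$.

### A.3 Deterministic equivalents

Put $\bar M=\mathbb EM$, $\bar N=\mathbb EN$, and

$$\bar D=(\bar M^{-1}-K)^{-1},\qquad\Theta_s=\tau_s(\bar D).$$

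The bounds $(\varepsilon^{-1}I+K)^{-1}\preceq M\preceq(\beta^{-1}I+K)^{-1}$ pass to $\bar M$. Hence $\bar D$ is well defined, and both $\bar D$ and $\Theta_s$ are symmetric with spectrum in $[\varepsilon,\beta]$. Also $\bar N=I-\bar MK=\bar M\bar D^{-1}$, so

$$\bar N^{-1}=I+\bar DK,\qquad\bar N^{-1}\bar M=\bar M\bar N^{-\mathsf T}=\bar D. \tag{12}$$

**Lemma 7.** $\|\bar D-\Theta\|_*\le C_\varepsilon\sqrt n$.

*Proof.* For deterministic operators $B_1,B_2$ of norm at most $C_\varepsilon$, insert (10) into

$$\mathbb E\sum_{u,v}\partial_{uv}(B_1MB_2)_{uv}=0.$$

For the first two terms of (10), use

$$\sum_{u,v}(RS_{uv}R')_{uv}=d_s^2\,\tau_s(R)\tau_s(R')-\sum_{u,v}R_{uv}R'_{uv}.$$

The last sum has norm at most $\|R\|_F\|R'\|_F=O_\varepsilon(n)$.

For the third term, expand $S_{uv}G$ and $S_{uv}H$ in the $r$ output coordinates. Its contribution to $\partial_{uv}(B_1MB_2)$ is a sum of $4r$ terms of the form $a_vR^{(u)}$ or $a_uR^{(v)}$. Here $a$ is a vector with $\|a\|\le C\sqrt n$, and $\|R^{(u)}\|\le C_\varepsilon$. Since $\|\sum_va_vR^{(u)}_{uv}\|\le\|R^{(u)}\|\|a\|$, and likewise for the other form, the total contribution is $O_\varepsilon(n^{3/2})$.

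Divide by $d_s^2$ and factor the expectations using (11):

$$\tau_s(B_1\bar N)\,\tau_s(\bar MB_2)-\tau_s(B_1\bar M)\,\tau_s(\bar N^{\mathsf T}B_2)=O_\varepsilon(n^{-1/2}).$$

Choose $B_1=\bar N^{-1}$ and $B_2=\bar N^{-\mathsf T}B$ with $\|B\|\le1$. By (12), the left side becomes

$$\tau_s(\bar DB)-\Theta_s\tau_s(B)=\tau_s\big((\bar D-\Theta)B\big).$$

Take traces, multiply by $d_s$ and sum over $s$. Since $I-\Pi$ has bounded rank, $|{\rm tr}\,(\bar D-\Theta)B|\le C_\varepsilon\sqrt n$. The supremum over $B$ is the nuclear norm. ∎

Define the residual $E=G-\Theta H$ and the matrices $\Omega_s=\mathbb E[E^{\mathsf T}\Pi_sE]/d_s$. Let $\omega$ have independent rows, of law $\mathcal N(0,\Omega_s)$ on group $s$.

**Lemma 8.** *We have $\|\Pi\,\mathbb EE\|_F\le C_\varepsilon$. For every deterministic operator $B$ with $\|B\|\le1$,*

$$\mathbb E\langle\Pi E,B\,\Pi E\rangle=\mathbb E\langle\omega,B\omega\rangle+O_\varepsilon(\sqrt n).$$

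*Proof.* By (8), $E=TG$ with $T=I+\Theta K$. By (12),

$$T\bar N=I+(\Theta-\bar D)K\bar N,\qquad T\bar M=\bar D+(\Theta-\bar D)K\bar M.$$

First let $B$ be an $n\times n$ matrix. Put $R=BTN$, $R'=BTM$ and $t_B={\rm tr}(\Pi_sB)/d_s$. Lemma 7 and (11) show that $\tau_s(R)-t_BI_r$ and $\tau_s(R')-t_B\Theta_s$ have $L^2$ norm $O_\varepsilon(n^{-1/2})$. By (9),

$$\partial_{uv}(BE)_u=R_{uu}G_v-R'_{uu}H_v-R_{uv}G_u+R'_{uv}H_u.$$

Cauchy–Schwarz gives $\sum_v|\sum_uR_{uv}G_u|^2\le\|R\|_F^2\|G\|_F^2\le C_\varepsilon n^2$, and similarly for the last term. Therefore

$$\frac1{d_s}\sum_u\partial_{uv}(BE)_u=t_BE_v+\rho_v,\qquad\mathbb E\sum_v|\rho_v|^2\le C_\varepsilon. \tag{13}$$

The left side has mean zero. Taking $B=I$ proves the first claim.

Next expand

$$\mathbb E\,\frac1{d_s}\sum_{u,v}\partial_{uv}\big[(BE)_uE_v^{\mathsf T}\big]=0.$$

Apply (13) to the derivative of the first factor. For the second, use $\partial_{uv}=-\partial_{vu}$ and (13) with $B=I$. As $\|E\|_F\le C_\varepsilon\sqrt n$, this gives

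$$\mathbb E[E^{\mathsf T}B^{\mathsf T}\Pi_sE]={\rm tr}(\Pi_sB)\,\Omega_s+O_\varepsilon(\sqrt n).$$

Replace $B^{\mathsf T}$ by $\Pi B$ and sum over $s$. Since $I-\Pi$ has bounded rank,

$$\mathbb E[E^{\mathsf T}\Pi B\Pi E]=\sum_s{\rm tr}(\Pi_sB)\,\Omega_s+O_\varepsilon(\sqrt n)=\mathbb E[\omega^{\mathsf T}B\omega]+O_\varepsilon(\sqrt n).$$

A general operator consists of $r^2$ blocks of size $n\times n$, and the identity applies to each. ∎

### A.4 Proofs of Theorem 2 and Proposition 4

Let $\Pi_P$ be the orthogonal projector onto the range of $P$, and set

$$Y^\circ=H-\Theta^{-1}(I-\Pi_P)G.$$

Since $Z\Pi_P=0$, (8) gives

$$W^\varepsilon=-AZ\Theta(H-Y^\circ),\qquad P^{\mathsf T}\Theta(H-Y^\circ)=0.$$

These are the optimality conditions of (2) on the data $X$. Hence, exactly,

$$W^\varepsilon(XO)=W^{\rm LS}(\Theta,Y^\circ). \tag{14}$$

Choose

$$\mathcal Y=(I-\Pi)\,\mathbb EY^\circ,\qquad\Xi_s=\Theta_s^{-1}\Omega_s\Theta_s^{-1}.$$

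Rotating $X$ by a fixed element of $\mathbb G$, or swapping samples within a class, only changes the frame. Thus $\Theta_s$, $\mathcal Y$ and $\Xi_s$ are functions of $\mathcal F$.

We have $\Pi Y^\circ=-\Theta^{-1}\Pi E$. The component $(I-\Pi)Y^\circ$ is linear in $G$ and lies in a space of bounded dimension. By (11),

$$Y^\circ=\mathcal Y-\Theta^{-1}\Pi E+\varrho,\qquad\mathbb E\|\varrho\|_F^2\le C_\varepsilon. \tag{15}$$

Comparing the objective of (2) with its value at zero shows that the linear map $Y\mapsto W^{\rm LS}(\Theta,Y)$ has norm at most $C_\varepsilon$. Equations (14)–(15) and Lemma 8 now give the expectations in (3)–(5) for $W^\varepsilon$, and (11) controls the fluctuations. The three errors are $O_\varepsilon(1)$, $O_\varepsilon(1)$ and $O_\varepsilon(\sqrt n)$.

Finally, take $\varepsilon=\varepsilon_n\to0$ so slowly that all the constants $C_{\varepsilon_n}$ are $o(\sqrt n)$. By Lemma 6, $\|W-W^{\varepsilon_n}\|_F=o(\sqrt n)$ uniformly. This proves Theorem 2. ∎

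For Proposition 4, fix $\varepsilon$. The two sums in Step 3, computed on $XO$, equal $d_s\tau_s(N)+O_\varepsilon(1)$ and $d_s\tau_s(M)+O_\varepsilon(1)$. By Lemma 7,

$$\tau_s(\bar M)=\tau_s(\bar N\bar D)=\tau_s(\bar N)\Theta_s+O_\varepsilon(n^{-1/2}).$$

Since $\tau_s(\bar M)\succeq C_\varepsilon^{-1}I$, the matrix $\tau_s(\bar N)$ has a bounded inverse for large $n$. By (11), $\hat\Theta_s-\Theta_s$ is $O_P(n^{-1/2})$. Class averages are unaffected by $O$, so the same holds for $\hat{\mathcal Y}_{ij}-\mathcal Y_{ij}$.

For weights with spectrum in $[\varepsilon/2,2\beta]$, problem (2) is uniformly strongly convex in $(W,\sqrt n\,b)$. Its solution is therefore $C_\varepsilon\sqrt n$-Lipschitz in these weights and in bounded class-wise scores. Thus $\|\hat W-\mathbb EW^\varepsilon\|_F=O_P(1)$, and Lemma 6 gives the stated bound. For slowly vanishing $\varepsilon$ we get $\|\hat W-W^\star\|_F=o_P(\sqrt n)$, which changes the output means and covariances by $o_P(1)$. ∎

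### A.5 Proof of Theorem 3

For suitable $\kappa$ and $c$, with probability tending to one,

$$\|X\|\le\kappa\sqrt p,\qquad\|Z\Pi_s\|_F^2\ge cn\quad\text{for all }s. \tag{16}$$

These events are invariant under $\mathbb G$. Represent the training set as $XO$, with $O$ independent of $X$, and condition on $X$.

Both $\mu_{ij}-\bar x_i$ and $\Sigma_{ij}W_i^\star/\sqrt n$ are then deterministic and bounded in Frobenius norm. By (4),

$$\Delta_i^{\mathsf T}(\mu_{ij}-\bar x_i)=o_P(\sqrt n),\qquad\Delta_i^{\mathsf T}\Sigma_{ij}W_i^\star=o_P(n).$$

Expanding $\mathfrak m_{ij}$ and $C_{ij}=W_i^{\mathsf T}\Sigma_{ij}W_i/(kp)$ proves (i).

For (ii), let $r=1$. We first show that the training outputs do not collapse to their class means.

**Lemma 9.** *For every $\delta>0$ there is $\delta'>0$ such that, for each group $s$ of Task $i$,*

$$\mathbb P\big(\|W_i\|^2\ge\delta n,\ \|\Pi_sZ^{\mathsf T}W\|^2\le\delta'n\big)\to0,\qquad W=W(X).$$

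*Proof.* Differentiate the optimality conditions of the smoothed problem with respect to $X$. Since $\|\dot Z\|\le\|\dot X\|_F/\sqrt p$, Lemma 6 and strong convexity show that $W^\varepsilon$ and $Z^{\mathsf T}W^\varepsilon$ are $C_\varepsilon$-Lipschitz in Frobenius norm on $\{\|X\|\le\kappa\sqrt p\}$. Apply Gaussian concentration to Lipschitz extensions of their norms, then let $\varepsilon\to0$ using Lemma 6. It follows that $\|W_i\|^2/n$ and $\|\Pi_sZ^{\mathsf T}W\|^2/n$ are within $o_P(1)$ of their medians.

If the lemma fails, there is thus a subsequence along which $\|W_i\|^2\ge\delta n/2$ with probability tending to one and $\|\Pi_sZ^{\mathsf T}W\|^2=o_P(n)$. Let $x$ be the first sample of a class $(i,j)$ in group $s$. By exchangeability, $g_i(x)$ is within $o_P(1)$ of the mean output of its class. Hence $|g_i(x)|\le C$ with probability tending to one.

Let $\mathcal J'$ be the objective without this sample, and $(W',g')$ its minimizer. For some $a\in\partial\ell_{ij}(g_i(x))$, the full solution minimizes $\mathcal J'+a\,g_i(x)$, and $|a|\le C$. Therefore

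$$c\|W-W'\|^2\le\mathcal J'(W,g)-\mathcal J'(W',g')\le C|g_i'(x)-g_i(x)|.$$

By Lemma 6, both $g_i$ and $g_i'$ are bounded at the mean of the other samples of Task $i$. The distance from that mean to $x$ is $O(\sqrt p)$, so

$$|g_i'(x)-g_i(x)|\le C(1+\|W-W'\|).$$

It follows that $\|W-W'\|\le C$ and $|g_i'(x)|\le C$ with probability tending to one. But given the other samples, $g_i'(x)$ is Gaussian with variance $W_i'^{\mathsf T}\Sigma_{ij}W_i'/(kp)$, which is at least $c$ with probability tending to one. This is a contradiction. ∎

**Lemma 10.** *Suppose that $\ell_{ij}$ is not a polynomial of degree at most two. For every $\delta'>0$ there is $c>0$ such that, for large $n$, the following holds. If $X$ satisfies (16) and $\mathbb E_O\|\Pi_sZ^{\mathsf T}W(XO)\|^2\ge\delta'n$ for every group $s$ of Task $i$, then $\mathbb E_O\|\Delta_i\|^2\ge cn$.*

*Proof.* Suppose instead that $\mathbb E_O\|\Delta_i\|^2=o(n)$ along a sequence of such matrices. Use the objects of A.2–A.4 with $\varepsilon=\varepsilon_n$, and let $s$ be a group of Task $i$.

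*The weights of Task $i$ are bounded.* The vector $\Pi_sH$ depends on $W^\varepsilon$ only through $W_i^\varepsilon$. Hence

$$\mathbb E\|\Pi_s(H-\mathbb EH)\|^2=o(n),\qquad\|\Pi_s\mathbb EH\|^2\ge\delta'n/2. \tag{17}$$

Lemma 8 gives $\Theta_s\|\Pi_s\mathbb EH\|\le\|\mathbb EG\|+o(\sqrt n)$. By Lemma 6, $\Theta_s\le C$ with $C$ independent of $\varepsilon_n$.

*The residual vanishes.* By (3) and (5),

$$\mathbb E\|W_i^{\rm LS}(\Theta,\Theta^{-1}\omega)\|^2=\mathbb E\|\Delta_i\|^2+o(n)=o(n).$$

The centered vectors $\Pi_s\omega$ and $(I-\Pi_s)\omega$ are independent. So $w=W^{\rm LS}(\Theta,\Theta^{-1}\Pi_s\omega)$ also satisfies $\mathbb E\|w_i\|^2=o(n)$. Eliminating the intercept from (2) gives

$$(A^{-1}+J)w=Z\Pi_s\omega,\qquad J=Z\big(\Theta-\Theta P(P^{\mathsf T}\Theta P)^{-1}P^{\mathsf T}\Theta\big)Z^{\mathsf T}\succeq0.$$

The right side is supported on Task $i$, and $\|J_{ii}\|\le C$ by the previous step. The Schur complement formula yields

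$$[(A^{-1}+J)^{-1}]_{ii}\succeq([A^{-1}]_{ii}+J_{ii})^{-1}\succeq cI.$$

Thus $\mathbb E\|w_i\|^2\ge c\,\Omega_s\|Z\Pi_s\|_F^2$, and (16) forces $\Omega_s\to0$.

*The loss is quadratic.* Let $s$ now be the group containing class $(i,j)$, and let $h=O^{\mathsf T}H$ be the training outputs. The vector $O^{\mathsf T}\Pi_s\mathbb EH$ is uniform on a sphere of $\mathcal V_s$ with radius of order $\sqrt n$. It can be represented as a normalized projection of a standard Gaussian vector. By (17), the empirical law of the $h_l$ on the class is therefore close, in probability, to a Gaussian law with bounded mean and variance in $[c,C]$.

Since $\Omega_s\to0$, the empirical variance of $(\ell^\varepsilon_{ij})'(h_l)-\Theta_sh_l$ on the class tends to zero in probability. Its empirical mean is bounded. We can thus choose realizations of $O$ and a subsequence along which the empirical law of $\big(h_l,(\ell^\varepsilon_{ij})'(h_l)\big)$ converges to that of $(\xi,\theta\xi+\eta)$, with $\xi$ a nondegenerate Gaussian variable.

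Every point $(a,\theta a+\eta)$ is then a limit of sample pairs. Use (6) to pass to the limit in

$$\ell^\varepsilon_{ij}(t)\ge\ell^\varepsilon_{ij}(h_l)+(\ell^\varepsilon_{ij})'(h_l)(t-h_l).$$

We obtain $\theta a+\eta\in\partial\ell_{ij}(a)$ for all $a\in\mathbb R$. So $\ell_{ij}$ is a polynomial of degree at most two, a contradiction. ∎

We now prove (ii), discarding events of vanishing probability. If the interval of thresholds is nonempty, then $\mathfrak m_{i1}-\mathfrak m_{i2}\ge2\delta$, so $\|W_i\|^2\ge cn$. By (4)–(5), the quantities $\|\Pi_sZ^{\mathsf T}W(XO)\|^2$ and $\|\Delta_i\|^2$ are within $o_P(n)$ of their averages over $O$. Lemmas 9 and 10 give $\|\Delta_i\|^2\ge cn$, and (i) gives $C^\star_{ij}\le C_{ij}-c$ for both classes.

Finally, ${\rm err}_{ij}(t)=\mathcal Q(|\mathfrak m_{ij}-t|/\sqrt{C_{ij}})$, and likewise for the starred quantities. The function $(a,\nu)\mapsto\mathcal Q(a/\sqrt\nu)$, extended by zero at $\nu=0$, is continuous on $[\delta/2,C]\times[0,C]$ and strictly increasing in $\nu$. Compactness and $\mathfrak m^\star_{ij}-\mathfrak m_{ij}=o_P(1)$ give a uniform gap. ∎

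### A.6 Proof of Proposition 5

For large $t$, take

$$\mu_1=-\mu_2=t(1,\tfrac12,0,\dots,0)^{\mathsf T},\qquad\Sigma_1={\rm diag}(0.99,\,0.01,\,\tfrac12,\dots,\tfrac12),\qquad\Sigma_2=I-\Sigma_1.$$

The ratio $c_0$ will be chosen large in terms of $t$. All bounds below hold with probability tending to one.

*Unweighted LSSVM.* By the Sherman–Morrison formula, its normal vector is a multiple of $(aI+\hat\Sigma)^{-1}(\hat\mu_1-\hat\mu_2)$. Here $a>0$, the $\hat\mu_j$ are the class means and $\hat\Sigma$ is the pooled within-class covariance. Standard Gaussian matrix bounds give

$$\|\hat\Sigma-I/2\|+\|\hat\mu_1-\mu_1\|+\|\hat\mu_2-\mu_2\|\le Cc_0^{-1/2}.$$

As $c_0$ grows, the normal direction thus approaches that of $\pm(2,1,0,\dots,0)$, uniformly in $a$. Along this vector, the means differ by $5t$ and the standard deviations sum to $\sqrt{3.97}+\sqrt{1.03}>3$. For large $c_0$, every threshold therefore leaves one class with error at least $\mathcal Q(5t/3)$. The average error is at least $\frac12\mathcal Q(5t/3)$, as it is for a zero normal vector.

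*SVM.* Put $z=(2t-2)/1.1$ and $\rho=e^{-z^2/2}$, and choose $\lambda+\gamma_1=1/(\rho c_0)$. With $w=W/\sqrt p$, the SVM minimizes the mean hinge loss plus $\frac12(\rho+o(1))\|w\|^2$.

Consider $f(\mathbf x)=\mathbf x_1+z+1-t$. On class 1, $f-1\sim\mathcal N(z,0.99)$. On class 2, $-f-1\sim\mathcal N(0.1z,0.01)$. Its expected hinge loss is thus at most $\mathbb E(\xi-z)_+\le\rho$, for $\xi$ standard Gaussian.

The optimal value is consequently at most $\frac32\rho+o_P(1)$. This gives $\|w\|\le2$, and Jensen's inequality on each class bounds the intercept. On this set of classifiers, symmetrization, contraction and Gaussian concentration bound the gap between empirical and expected hinge loss by $Cc_0^{-1/2}+o_P(1)$. For large $c_0$, the expected hinge loss of the SVM, and hence its error, is at most $2\rho$.

Since $2/1.1>5/3$, the ratio $4\rho/\mathcal Q(5t/3)$ tends to zero as $t\to\infty$. ∎
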